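\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:}\enspace#1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Crowdfunding with a Menu of Prices: Every Equilibrium Is Asymptotically Efficient in Separable Common-Value Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Crowdfunding with a Menu of Prices}
\institute{}
\maketitle

\begin{abstract}
An all-or-nothing campaign insures its backers against bad products. The insurance tempts pessimists to pledge, so even a large crowd may fund a bad product. We study when a change of rules can remove this failure, for risk-neutral backers with a bounded common value. We introduce a one-shot campaign in which backers pledge at each price on a menu, and the platform draws a price at which the pledges nearly equal the goal. Its rules depend only on the crowd size and the unit cost, and involve a vanishing subsidy per unit.

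Suppose that signals are IID given a state from a compact set. Call the environment separable if no prior gives all backers the same constant estimate of the value while allowing values both above and below cost. In a separable environment, as the crowd grows, the loss from wrong funding decisions vanishes and the firm's profit approaches the full-information surplus, uniformly over priors and over all Bayes-Nash equilibria. In any other environment there is a prior under which every mechanism has an equilibrium with loss bounded away from zero. We also give bounds for finite crowds, and show that one bid per backer suffices when signals satisfy an ordering condition.

\keywords{Crowdfunding, Information Aggregation, Mechanism Design, Condorcet Jury Theorem}
\end{abstract}

\section{Introduction}

Crowdfunding lets a firm sell a product before making it. The firm hopes for money, and also for a verdict: if many people who each know a little are willing to pay, then the product is probably worth its cost. In the usual format the firm posts a price and a goal, and pledges are collected only if the goal is met.

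Arieli, Koren and Smorodinsky \cite{AKS17} showed that this verdict is unreliable. If only good products reached the goal, pledging would be riskless and everyone would pledge. In equilibrium, therefore, bad products are funded often enough to deter some pessimists. The error persists in large crowds, in contrast with the Condorcet Jury Theorem. Among the features that their model leaves out, they mention that real campaigns offer several prices.

Is the failure specific to this format, or is it unavoidable when people vote with their own purchases? A useful remedy should meet three requirements. It should not depend on the prior or on the distribution of signals, which a firm testing a new product is unlikely to know. It should work in every equilibrium, since the firm does not choose the equilibrium. Finally, it should not use bets on the realized value, since quality is hard to verify and an unfunded product never reveals it.

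For large crowds with a common value and conditionally IID signals, we determine exactly when such a remedy exists. One campaign works in all of these cases. It collects pledges at many prices and selects a price at which the goal is \emph{just} met.

\subsection{Toy model and motivating example}

In the \emph{binary model} the value $v$ is $0$ or $1$, and each player's signal equals $v$ with probability $p\in(\frac12,1)$, independently given $v$. Up to scaling, the game of \cite{AKS17} is this model with a uniform prior and with price and cost equal to $\frac12$. In its non-trivial symmetric equilibrium, the best goal yields the right decision with limit probability $\frac{3p-1}{2p}$. For $p=\frac34$, one bad product in three is funded.

The following informal argument shows what a flexible price changes. Suppose that the price $\pi$ always settles where half of the crowd buys, that no individual affects it, and that the product is always supplied. Whatever the strategies, the average player earns $\frac12E(v-\pi)$. A player who buys exactly when her signal is $1$ buys with probability $p$ if $v=1$ and $1-p$ if $v=0$. She beats the average by
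\[
\left(p-\tfrac12\right)E|v-\pi| .
\]
Everyone can play this way, and not everyone can beat the average. Hence $\pi=v$ in every equilibrium, and the firm can read its decision from the price.

Three obstacles separate this argument from a campaign. Individuals do affect the price. The product is to be made only when the price covers the cost, and this removes the incentive to pledge carefully at low prices. And a good product should reach nearly everyone, which leaves few abstentions to carry the information.

\subsection{Main findings}

Throughout, players are risk neutral, share a prior, and have a common value in $[0,1]$. The \emph{loss} of a campaign is the probability of a wrong funding decision, weighted by the distance between value and cost. The first three findings concern conditionally IID signals, under compactness and regularity assumptions that hold in every finite model.
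\begin{itemize}
\item We identify a condition, separability, under which the loss of our campaign vanishes in large crowds, uniformly over priors and equilibria. Asymmetric and mixed equilibria are included. If the condition fails, then for some prior no mechanism has vanishing loss in all equilibria, even one tailored to that prior (Theorem~\ref{thm:correct}).
\item In a separable environment, the same campaign serves almost everyone when the product is made. In the limit the firm earns as much per capita as if the value were public (Theorem~\ref{thm:profit}).
\item Under an ordering condition that covers the binary model, the same guarantees hold when each player names just one price (Theorem~\ref{thm:bid}).
\item For finite crowds with arbitrarily correlated signals, we bound the loss in every equilibrium, provided that some sincere vote would compare the value with each price by a large enough margin (Theorem~\ref{thm:finite}). In the binary model, parameters tuned to $p$ make the error exponentially small in the crowd size.
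\end{itemize}
Our campaign uses many prices, and it sometimes produces at a price below cost. Proposition~\ref{prop:needed} shows that neither feature can be dropped.

\subsection{Related Literature}

The closest work is on common-value crowdfunding. The model of \cite{AKS17} is extended to general prices and priors in \cite{AKS18,AKS24}, and Brown and Davies \cite{BD} find a related failure for securities. With two values, the error in the non-trivial symmetric equilibrium can be made small by pricing near the high value \cite{AKS18}. Ellman and Hurkens \cite{EH} show that a suitable threshold and rate of return approach the first best when information is free, but not when it is costly. With sequential arrivals, Cong and Xiao \cite{CX} obtain efficiency in the limit when the firm chooses the price and the threshold, while Ban and Koren \cite{BK} bound learning at a fixed price. In these positive results the terms are fitted to a model with a good and a bad state. Our terms are fixed in advance, and our guarantee covers many states and all equilibria.

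In large common-value auctions, Pesendorfer and Swinkels \cite{PS} prove that the symmetric equilibrium aggregates information under monotone likelihood ratios. Kremer \cite{Kremer} studies such limits through the vanishing of bidders' rents, an idea that we also use. Siga and Mihm \cite{SM} characterize, by a betweenness property, when equilibrium prices can aggregate information. Our ordering condition is a version of theirs. Aggregation can fail when a real decision depends on the auction \cite{AE,AM}. Du \cite{Du} and Brooks, Du and Zhang \cite{BDZ} give guarantees for all information structures and equilibria, under which the \emph{expected} price approaches the \emph{expected} value. A funding decision needs more, because the price must fall on the correct side of the cost state by state. Cr\'emer and McLean \cite{CM} extract the full surplus in one equilibrium of a mechanism that depends on the prior.

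Our separability condition adapts that of DeMarzo and Skiadas \cite{DS}, who study rational expectations equilibria, and of Ostrovsky \cite{Ostrovsky}, who studies repeated trade in a security whose payoff is eventually observed. We weaken it to concern only the comparison of value with cost. The signal-ignoring equilibrium behind our converse is familiar from \cite{Ostrovsky}. Our main contribution is the positive direction, in a single round of sales that also decides whether the product exists.

We draw the price by the exponential mechanism of McSherry and Talwar \cite{MT}, which has been used in mechanism design \cite{NST} and in call auctions \cite{Diana}. Summing individual deviations, and randomizing supply to limit price impact, are techniques from large markets with private values \cite{Swinkels,Feldman}.

Section~\ref{sec:model} presents the game and the inequality behind our results. Section~\ref{sec:asym} treats large crowds and Section~\ref{sec:finite} finite ones. Section~\ref{sec:conc} concludes. Full proofs are in Appendix~\ref{sec:proofs}.

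\section{The Menu Game}\label{sec:model}

A product has a known unit cost $c\in(0,1)$ and an unknown common value $v\in[0,1]$. Each of $n$ players wants at most one unit. Her utility is $v$ if she is served, less her payment. Player $i$ observes a signal $s_i$ from a standard Borel space. An \emph{information structure} is a joint law of $(v,s_1,\dots,s_n)$. The players know it, and the firm need not.

A \emph{mechanism} gives each player a compact metric set of messages. It specifies, as continuous functions of the message profile, the probability $f$ of production, the probability $x_i\le f$ that $i$ is served, and her expected payment $t_i$. Her payoff is $x_iv-t_i$. Payments cannot depend on $v$. Every finite game form, static or dynamic, is a mechanism in this sense. A mechanism is \emph{voluntary} if each player has a message that guarantees $t_i\le0$.

\begin{definition}
Fix integers $1\le k\le n/2$ and $G\ge\max\{n,10\}$, and let $\eps\in(0,1]$. The \emph{menu game} $\Gamma(n,k,G,\eps)$ has the goal $B=n-k$ and the price menu $M=\{0,\frac1G,\dots,1\}$. It is played as follows.
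\begin{enumerate}
\item Simultaneously, each player submits a pledge $a_i:M\to[0,1]$ with $a_i(0)=1$ and $a_i(1)=0$. Pledges are extended to $[0,1]$ by linear interpolation, and $D=\sum_ia_i$.
\item The platform draws $z\in[0,1]$ with density proportional to
\begin{equation}\label{eq:weight}
w(z)=\exp\left(-\frac{(D(z)-B)^2}{2k}\right).
\end{equation}
The price $\pi$ is $z$ rounded down to the menu.
\item The product is made with probability
\begin{equation}\label{eq:phi}
\varphi(\pi)=\frac{\eps}{\eps+(c-\pi)^+}.
\end{equation}
If it is made, player $i$ is served with probability $a_i(z)$, and pays $\pi$ if served.
\end{enumerate}
\end{definition}

In words, a pledge states the probability with which the player wishes to buy at each price. The platform favors prices at which demand is close to the goal. If the price covers the cost, the product is made. Otherwise it is made with a probability that keeps the expected shortfall per unit below $\eps$. The game is voluntary: a player who pledges zero at all positive menu prices never pays.

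\subsection{Equilibrium}

An \emph{equilibrium} is any Bayes-Nash equilibrium, possibly mixed. We impose neither symmetry nor non-triviality. Write
\[
U=\varphi(\pi)(v-\pi),
\]
so that the expected payoff of player $i$ is $E[Ua_i(z)]$.

\begin{definition}
A \emph{poll} is a family of measurable functions $h_i(s_i,y)\in[-1,1]$, for $i\le n$ and $y\in M$. Its \emph{result} is $H(y)=\frac1n\sum_ih_i(s_i,y)$, extended to $[0,1]$ by linear interpolation.
\end{definition}

A poll is a hypothetical sincere vote on whether the product is worth $y$. It is a tool of the analysis and is never conducted. Our first result says that no poll can do much to predict the gain from buying at the equilibrium price.

\begin{theorem}\label{thm:eq}
Consider $\Gamma(n,k,G,\eps)$ with any information structure, and let $\rho=\sqrt{12\ln G/k}$.
\begin{enumerate}
\item[(a)] An equilibrium exists if the law of the signals is absolutely continuous with respect to the product of its marginals.
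\item[(b)] If $\rho\le1$, then every equilibrium and every poll satisfy
\begin{equation}\label{eq:key}
E[U\,H(z)]\le 9\rho\,E|U|+\frac{2n}{G}.
\end{equation}
\end{enumerate}
\end{theorem}

To see the idea, let each player move her pledge slightly toward one that abstains with probability $\frac kn(1-h_i)$. Because demand at the selected price is nearly constant, the direct gains add up to about $kE[UH(z)]$. The deviations also move the price. However, only about $k$ units of abstention are being rearranged, and \eqref{eq:weight} is nearly flat close to the goal. The total price effect is of order $k\rho E|U|$. It is proportional to the mispricing itself, which is what yields exponential bounds in Section~\ref{sec:finite}.

\section{Asymptotic Analysis}\label{sec:asym}

An \emph{environment} consists of compact metric spaces $\Omega$ of states and $S$ of signals, a continuous value $v:\Omega\to[0,1]$, and signal distributions $P_\omega\in\Delta(S)$ that are weakly continuous in $\omega$. To ensure that equilibria exist, we assume that all $P_\omega$ have densities with respect to one probability measure. Given a prior $\mu\in\Delta(\Omega)$, the state is drawn from $\mu$ and the signals are IID with law $P_\omega$. Priors need not have full support. Different states may have the same value, so common shocks and unknown signal accuracy are allowed. We write $P_\omega\psi=\int\psi\,dP_\omega$.

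\begin{definition}
A prior $\mu$ is \emph{flat} if $E_\mu[v\mid s_1]$ is almost surely constant. The environment is \emph{separable} (at cost $c$) if no flat prior has both $\mu(v<c)>0$ and $\mu(v>c)>0$.
\end{definition}

In each of the following cases $v$ is almost surely constant under every flat prior, so the environment is separable at every cost.
\begin{itemize}
\item Some bounded statistic $g$ has $P_\omega g>P_{\omega'}g$ whenever $v(\omega)>v(\omega')$. Indeed, under a flat prior $v$ is uncorrelated with $g(s_1)$, and hence with $P_\omega g$. This covers every informative two-state model.
\item There are finitely many states and the $P_\omega$ are linearly independent. Indeed, a flat prior with mean $y$ satisfies $\sum_\omega\mu(\omega)(v(\omega)-y)P_\omega=0$. No order on signals is needed.
\end{itemize}
For a non-separable example, take two states of value $1$ and one of value $0$, in which a binary signal is high with probabilities $0.2$, $0.8$ and $0.5$. The prior $(\frac14,\frac14,\frac12)$ is flat, although many pooled signals reveal the state.

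For $n\ge16$, let $\Gamma_n$ be the menu game with
\begin{equation}\label{eq:param}
k=\lfloor n^{3/4}\rfloor,\qquad G=n^2,\qquad \eps=n^{-1/6}.
\end{equation}
Its rules depend only on $n$ and $c$.

\subsection{Asymptotic Correctness}

\begin{definition}
The decision is \emph{wrong} if the product is made and $v<c$, or if it is not made and $v>c$. The \emph{correctness index} is $\theta=1-\Pr(\text{wrong})$. The \emph{loss} is $\ell=E[\,|v-c|\,\mathbf 1_{\text{wrong}}]$.
\end{definition}

\begin{theorem}\label{thm:correct}
For every environment and cost, the following are equivalent.
\begin{enumerate}
\item[(i)] The environment is separable.
\item[(ii)] The supremum of $\ell$ over all priors and all equilibria of $\Gamma_n$ tends to $0$.
\item[(iii)] For every prior there is a sequence of $n$-player mechanisms along which the supremum of $\ell$ over equilibria tends to $0$.
\end{enumerate}
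When these hold, $\theta\to1$ for every fixed prior, uniformly over the equilibria of $\Gamma_n$. The guarantees for $\Gamma_n$ persist if players observe arbitrary information in addition to their signals.
\end{theorem}

Thus $\Gamma_n$ succeeds in every environment in which a designer who is told the prior could always succeed. In the binary model it raises the limit correctness from $\frac{3p-1}{2p}$ to $1$, in every equilibrium.

\subsubsection*{Proof Outline of Theorem~\ref{thm:correct}}
Apply \eqref{eq:key} to polls proportional to $\psi(s_i)g(y)/\varphi(y)$. In the limit, $v-\pi$ is orthogonal to every function of the price and one signal. Conditional on the price, therefore, the distribution of the state is a flat prior with mean $\pi$. By separability it lies on one side of $c$, which must be the side of $\pi$. The price need not reveal the value, but it reveals the right decision. Conversely, under a flat prior all types of a player have the same preferences as long as the others ignore their signals, so every mechanism has an equilibrium in which all do so.

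\medskip
Two features of $\Gamma_n$ are needed for (ii).

\begin{proposition}\label{prop:needed}
In the binary model there is $\delta>0$, depending only on $p$ and $c$, with the following property. For every $n$, a mechanism has an equilibrium with $\ell\ge\delta$ under some prior if either
\begin{enumerate}
\item[(a)] it charges a single price $\tau$, that is, $t_i=\tau x_i$ for all $i$; or
\item[(b)] it is voluntary and never sells below cost, that is, $t_i\ge cx_i$ for all $i$.
\end{enumerate}
\end{proposition}

\subsection{Market Penetration}

\begin{definition}
The \emph{market penetration index} is $R=\frac1nE\sum_ix_i$. The per-capita \emph{profit} is $\Pi=\frac1nE\sum_i(t_i-cx_i)$. The \emph{full-information surplus} is $W=E(v-c)^+$.
\end{definition}

In a voluntary mechanism equilibrium payoffs are non-negative, so $\Pi\le W$. The menu game approaches this bound, net of its subsidy.

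\begin{theorem}\label{thm:profit}
In a separable environment, $W-\Pi\to0$ uniformly over all priors and all equilibria of $\Gamma_n$. For every fixed prior with $\mu(v=c)=0$, we also have $R\to\mu(v>c)$ uniformly over equilibria. Both statements persist if players observe additional information.
\end{theorem}

The maximal penetration $\frac1{2p}$ found in \cite{AKS17} exceeds $\frac12$ only because bad products are sold. Here, in the limit, good products reach the whole crowd and bad ones reach no one. The firm sacrifices no per-capita profit for this accuracy.

\subsection{One Bid per Player}

In many environments the pledge can be simpler. The \emph{bidding game} $\Gamma_n'$ uses the parameters \eqref{eq:param} and $m=\lfloor\sqrt n\rfloor$. Each player names one price in $M$, and players are ranked by their bids, with ties broken uniformly at random. The platform then draws $J$ uniformly from $\{k+1,\dots,k+m\}$. The price $\pi$ is the $J$-th lowest bid. With probability $\varphi(\pi)$ the product is made and sold at $\pi$ to the $n-J$ highest bidders. This game is voluntary, since a player who bids $0$ never pays.

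\begin{definition}
An environment is \emph{ordered} if there is a continuous $\psi:S\times[0,1]\to[-1,1]$, non-increasing in its second argument, such that $P_\omega\psi(\cdot,y)$ has the same sign as $v(\omega)-y$ for all $\omega$ and $y$.
\end{definition}

For example, suppose that a continuous statistic $g$ has $P_\omega g=r(v(\omega))$, where $r$ is continuous and strictly increasing on $[0,1]$. Then a small positive multiple of $g(s)-r(y)$ serves as $\psi$. In particular, the binary model is ordered.

\begin{theorem}\label{thm:bid}
In an ordered environment, $\Gamma_n'$ has an equilibrium for every prior. Moreover, $E|v-\pi|$, $\ell$ and $W-\Pi$ tend to $0$ uniformly over all priors and all equilibria of $\Gamma_n'$.
\end{theorem}

\section{Finite number of players}\label{sec:finite}

We return to arbitrary information structures, so signals may be correlated and players may differ. We ask only that a sincere jury could do the job.

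\begin{definition}
Let $\gamma\in(0,1]$. A poll is a \emph{$(\gamma,\beta)$-jury} if, with probability at least $1-\beta$, we have $H(y)\ge\gamma$ for all menu prices $y<v$ and $H(y)\le-\gamma$ for all menu prices $y>v$.
\end{definition}

\begin{theorem}\label{thm:finite}
Suppose that the information structure admits a $(\gamma,\beta)$-jury and that $k\ge3888\ln G/\gamma^2$. Let $\eta=\frac{16}{\gamma\eps}\left(\frac nG+\beta\right)$. Every equilibrium of $\Gamma(n,k,G,\eps)$ satisfies
\[
E|v-\pi|\le\eta,\qquad \ell\le\eps+\eta,\qquad W-\Pi\le\eps+\eta+\frac{2k}n .
\]
\end{theorem}

The firm does not need to know the jury's voting instructions. It is enough that such instructions exist.

\begin{corollary}\label{cor:rates}
Consider an environment with finitely many states and signals, in which $v$ is almost surely constant under every flat prior. There are $\gamma>0$ and $n_0$, depending only on the environment, such that the following hold for all $n\ge n_0$, all priors and all equilibria of the menu game.
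\begin{enumerate}
\item[(a)] If $k=\lfloor n/2\rfloor$, $G=\lfloor e^{\gamma^2n/8000}\rfloor$ and $\eps=G^{-1/2}$, then $\ell\le e^{-\gamma^2n/20000}$.
\item[(b)] If $k=\lceil\ln^2n\rceil$, $G=n^3$ and $\eps=1/n$, then $W-\Pi\le3\ln^2n/n$.
\end{enumerate}
In the binary model one may take $\gamma=p-\frac12$.
\end{corollary}

Part (a) uses an exponentially fine menu and serves only about half of the crowd. In return, its exponent has the best possible order in the binary model when $p$ is bounded away from $1$. To see this, let $Q_0$ and $Q_1$ be the two laws of the signal profile. Under the uniform prior, even an observer of all signals errs with probability at least
\[
\tfrac12\sum\min\{Q_0,Q_1\}\ \ge\ \tfrac14\Big(\sum\sqrt{Q_0Q_1}\Big)^2=\tfrac14(1-4\gamma^2)^n,
\]
by the Cauchy--Schwarz inequality. Part (b) needs no knowledge of the environment, and the firm forgoes only $O(\ln^2n)$ in total.

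\section{Concluding remarks}\label{sec:conc}

A fixed-price campaign conditions each purchase on demand being at least the goal. Good products are then oversubscribed, and the gains on them compensate backers for losses on bad ones. When the price keeps demand near the goal in every state, any mispricing that signals can detect lets everyone beat the average. In separable environments this forces the right decision in all equilibria of a large campaign.

The analysis has limits. We assume pure common values, free signals, a known crowd size, and a platform that can commit to its lotteries. The surplus goes to the firm, and backers keep none of it in the limit. Our constants are large, so the bounds say nothing about campaigns with a few hundred backers. Finally, the converse in Theorem~\ref{thm:correct} concerns the worst prior. At other priors of a non-separable environment, a tailored mechanism may do better than ours.

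\appendix
\section{Proofs}\label{sec:proofs}

We use the following theorem of Balder \cite{Balder}. Consider a Bayesian game with finitely many players and compact metric action sets, whose payoffs are bounded, measurable in types and continuous in the action profile. If the law of the types is absolutely continuous with respect to the product of its marginals, then the game has an equilibrium in behavioral strategies. With trivial types, this gives a mixed Nash equilibrium of any continuous game on compact metric action sets.

The theorem applies to every mechanism, with payoffs $x_iE[v\mid s_1,\dots,s_n]-t_i$. In an environment the law of the signals has a density with respect to a product measure, and hence with respect to the product of its marginals. So in an environment every mechanism has an equilibrium under every prior.

\subsection{Proof of Theorem~\ref{thm:eq}}

The pledges form a compact cube, and $f$, $x_i$ and $t_i$ are continuous in them. This proves (a).

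For (b), fix the value, the signals and the pledges, and let $\av{\cdot}$ denote the average over $z$. Put
\[
K=n-D,\qquad \zeta=\frac{B-D}{k},
\]
so that $K=k(1+\zeta)$ and $w=e^{-k\zeta^2/2}$.

\begin{lemma}\label{lem:clear}
For every pledge profile,
\[
\av{\zeta^2}\le\rho^2\qquad\text{and}\qquad\av{(4|\zeta|+\zeta^2)\mathbf 1_{|\zeta|>\rho}}\le\frac1G .
\]
\end{lemma}

\begin{proof}
The function $D$ is $nG$-Lipschitz, with $D(0)=n$ and $D(1)=0$. It equals $B$ somewhere, so $|D-B|\le1$ on an interval of length $1/(nG)$. There $w\ge e^{-1/2}$, and hence $Z=\int_0^1w\ge1/(2nG)$. By Jensen's inequality,
\[
\tfrac k2\av{\zeta^2}\le\ln\av{1/w}=\ln(1/Z)\le3\ln G,
\]
which gives the first claim. If $|\zeta|>\rho$ then $w\le G^{-6}$, so this event has probability at most $2nG^{-5}$. Since $|\zeta|\le n$, the second average is at most $10n^3G^{-5}\le1/G$. \qed
\end{proof}

\paragraph{The deviation.} Let $b_i$ be the pledge with $b_i(0)=1$, $b_i(1)=0$ and
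\[
b_i(y)=1-\frac kn\big(1-h_i(s_i,y)\big)\qquad\text{for }y\in M\setminus\{0,1\}.
\]
It is feasible because $k\le n/2$. Let $d_i=b_i-a_i$. For $\lambda\in[0,1]$, player $i$ may draw $a_i$ as in equilibrium and submit $a_i+\lambda d_i$. At $\lambda=0$ the derivative of $\ln w$ is $\zeta d_i$. The derivative of her payoff $\av{Ua_i}$ is therefore
\[
\av{Ud_i}+\av{Ua_i\zeta d_i}-\av{Ua_i}\av{\zeta d_i}.
\]
The derivative is bounded uniformly over $\lambda$ and all realizations, so we may differentiate under the expectation. In equilibrium the expected derivative is at most $0$. Let $d=\sum_id_i$ and $A=\sum_i|d_i|$. Summing over players and using $0\le a_i\le1$ gives
\begin{equation}\label{eq:foc}
E\av{Ud}\le E\av{|U|\,|\zeta|A}+E\big[\av{|U|}\av{|\zeta|A}\big].
\end{equation}

\paragraph{The price effect.} At interior menu prices $|d_i|\le(1-a_i)+(1-b_i)$, so $A\le K+2k$. At $0$ and $1$ we have $A=0$. Between consecutive menu prices $A$ is convex and $K$ is linear. Hence, on all of $[0,1]$,
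\begin{equation}\label{eq:A}
A\le K+2k\le k(3+|\zeta|).
\end{equation}

\paragraph{The direct effect.} Let $d^\circ=k(H+\zeta)=B+kH-D$. Then $d=d^\circ$ at interior menu prices, and so on $[\frac1G,1-\frac1G]$.

At $0$ we have $d-d^\circ=k(1-H(0))\ge0$. Thus $d\ge d^\circ$ on $[0,\frac1G)$, where $\pi=0$ and $U\ge0$.

At $1$ we have $d-d^\circ=-(B+kH(1))\in[-n,0]$. Thus $d-d^\circ\in[-n,0]$ on $[1-\frac1G,1]$, where $U\le1/G$.

In all cases,
\begin{equation}\label{eq:direct}
Ud\ge kU(H+\zeta)-\frac nG .
\end{equation}

\paragraph{Conclusion.} Substitute \eqref{eq:A} and \eqref{eq:direct} into \eqref{eq:foc} and divide by $k$:
\[
E[UH(z)]\le E\av{|U|(4|\zeta|+\zeta^2)}+E\big[\av{|U|}\av{3|\zeta|+\zeta^2}\big]+\frac n{kG}.
\]
Now use Lemma~\ref{lem:clear}, $|U|\le1$ and $\rho\le1$. The first term is at most $5\rho E|U|+1/G$, and the second is at most $4\rho E|U|$. This proves \eqref{eq:key}. \qed

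\subsection{Proof of Theorems~\ref{thm:correct} and~\ref{thm:profit}}

We first relate the indices to the price.

\begin{lemma}\label{lem:account}
In every equilibrium of a menu game with $\rho\le1$, and of the bidding game:
\begin{enumerate}
\item[(a)] $E(\pi-c)^+-\eps-2k/n\le\Pi\le W$;
\item[(b)] $\ell\le W-\Pi+2k/n$;
\item[(c)] $\ell\le\eps+E|v-\pi|$;
\item[(d)] $0\le\Pr(\text{the product is made})-R\le2k/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=K(z)$ in the menu game and $K=J$ in the bidding game. Then $0\le K\le n$. Also $EK\le2k$, by Lemma~\ref{lem:clear} in the first case and by $m\le k$ in the second. Since $R=E[\varphi(\pi)(1-K/n)]$, we get (d).

We have $\Pi=E[\varphi(\pi)(\pi-c)(1-K/n)]$. The integrand is at least $\pi-c-K/n$ if $\pi\ge c$, and at least $-\eps$ otherwise. This gives the lower bound in (a). The players' payoffs are non-negative, so
\[
\Pi\le E[\varphi(\pi)(v-c)(1-K/n)]\le W.
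\]
Since $E[\varphi(\pi)(v-c)]=W-\ell$, the middle term is also at most $W-\ell+2k/n$. This gives (b).

For (c), condition on $v$ and $\pi$. If $v>c$, a loss occurs only when $\pi<c$, and it is then at most $|v-\pi|$. If $v<c$, the loss is
\[
\varphi(\pi)(c-v)\le\varphi(\pi)(c-\pi)^++|v-\pi|\le\eps+|v-\pi|.
\]
\qed
\end{proof}

\paragraph{Separability implies $W-\Pi\to0$.} Take any sequence of priors, additional information and equilibria of $\Gamma_n$. By compactness, it suffices to show that $W-\Pi\to0$ along any subsequence on which the law of $(\omega,\pi)$ converges weakly. Let $Q$ be the limit law on $\Omega\times[0,1]$.

Fix a continuous $\psi:S\to[-1,1]$ and a Lipschitz $g:[0,1]\to[-1,1]$. Consider the poll
\[
h_i(s_i,y)=\psi(s_i)g_n(y),\qquad g_n(y)=\tfrac12g(y)\big(\eps+(c-y)^+\big),
\]
which ignores any additional information. The functions $g_n$ are bounded by $1$ and are Lipschitz uniformly in $n$. With $\bar\psi=\frac1n\sum_i\psi(s_i)$, we have $H(z)=\bar\psi g_n(\pi)+O(1/G)$. By \eqref{eq:phi},
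\[
Ug_n(\pi)=\tfrac\eps2(v-\pi)g(\pi).
\]
Under \eqref{eq:param}, $\rho=O(n^{-3/8}\sqrt{\ln n})$. Applying \eqref{eq:key} to $\psi$ and to $-\psi$, for large $n$, gives
\[
\big|E[(v-\pi)g(\pi)\bar\psi]\big|\le\frac2\eps\Big(9\rho+O\big(\tfrac nG\big)\Big)\longrightarrow0 .
\]
Conditional independence gives $E|\bar\psi-P_\omega\psi|\le n^{-1/2}$. Since $v(\omega)$ and $P_\omega\psi$ are continuous, we conclude that
\begin{equation}\label{eq:orth}
\int(v(\omega)-y)\,g(y)\,P_\omega\psi\;dQ(\omega,y)=0 .
\end{equation}

Disintegrate $Q$ as $\nu(dy)\mu_y(d\omega)$. As \eqref{eq:orth} holds for all Lipschitz $g$,
\[
E_{\mu_y}[(v-y)\psi(s_1)]=0\qquad\text{for $\nu$-almost every }y.
\]
Outside a single null set, this holds for a countable dense set of continuous $\psi$, and therefore for all continuous $\psi$. For such $y$ we have $E_{\mu_y}[v\mid s_1]=y$ almost surely. That is, $\mu_y$ is flat with mean $y$.

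By separability, either $v\ge c$ almost surely or $v\le c$ almost surely under $\mu_y$. In both cases $E_{\mu_y}(v-c)^+=(y-c)^+$. Integrating over $y$ and using weak convergence gives $W-E(\pi-c)^+\to0$. Lemma~\ref{lem:account}(a) now gives $W-\Pi\to0$.

\paragraph{The other guarantees.} Lemma~\ref{lem:account}(b) gives $\ell\to0$ uniformly, so (i) implies (ii). For a fixed prior and any $\alpha>0$,
\[
1-\theta\le\ell/\alpha+\mu(0<|v-c|<\alpha).
\]
Letting $n\to\infty$ and then $\alpha\to0$ gives $\theta\to1$. If $\mu(v=c)=0$, the probability of production is within $1-\theta$ of $\mu(v>c)$. Lemma~\ref{lem:account}(d) then gives $R\to\mu(v>c)$. This completes the proof of Theorem~\ref{thm:profit}.

\paragraph{The converse.} Clearly (ii) implies (iii). Suppose that (i) fails. Let $\mu$ be a flat prior with mean $y$ that gives positive probability to both sides of $c$. Take any $n$ and any mechanism, and choose a mixed Nash equilibrium of the complete-information game with payoffs $yx_i-t_i$. Let the players follow it regardless of their signals.

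The messages of the others are then independent of $(v,s_i)$, and $E[v\mid s_i]=y$. So almost every type of player $i$ faces her payoffs in the complete-information game, and the profile is an equilibrium. Production is independent of $v$, and hence
\begin{equation}\label{eq:blind}
\ell\ge\min\{E_\mu(v-c)^+,\,E_\mu(c-v)^+\}>0 .
\end{equation}
This bound depends on neither $n$ nor the mechanism, so (iii) fails. \qed

\subsection{Proof of Proposition~\ref{prop:needed}}

Since $p<1$, there are full-support priors $\mu_-$ and $\mu_+$ under which both possible values of $E[v\mid s_i]$ are, respectively, below $c$ and above $c$. By the bound \eqref{eq:blind}, it suffices to find an equilibrium that ignores the signals under one of them.

(a) When the others ignore their signals, player $i$ maximizes the expectation of $(E[v\mid s_i]-\tau)x_i$. If $\tau<c$, the factor is positive for both signals under $\mu_+$, so any Nash equilibrium of the game with payoffs $x_i$ will do. If $\tau\ge c$, use $\mu_-$ and the payoffs $-x_i$.

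(b) Under $\mu_-$, let everyone send the message that guarantees $t_i\le0$. Each player gets at least $0$. A deviation yields at most $(E[v\mid s_i]-c)x_i\le0$. \qed

\subsection{Proof of Theorem~\ref{thm:bid}}

Existence follows from Balder's theorem. Fix a prior and an equilibrium. Attach an independent uniform tie-breaker from $[0,1]$ to each bid, and order the resulting pairs lexicographically as $Y_1<\dots<Y_n$. Write $Y_J=(\pi,\xi)$. The equilibrium payoffs sum to $E[U(n-J)]$.

\paragraph{The deviation.} Let player $i$ draw her bid from the distribution function
\[
F_i(y)=\frac kn\big(1-\psi(s_i,y)\big)\quad\text{for }y\in M\setminus\{1\},\qquad F_i(1)=1 .
\]
This is valid because $\psi$ is non-increasing in $y$ and $k\le n/2$. Let $Y_i'$ be this bid with a fresh tie-breaker, and let $Y_j^{-i}$ be the $j$-th lowest pair among the other players. She is among the $n-J$ highest bidders exactly when $Y_i'>Y_J^{-i}$, and the price is then the bid in $Y_J^{-i}$.

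As $j$ ranges over $\{k+1,\dots,k+m\}$, the $m$ pairs $Y_j^{-i}$ all belong to $\{Y_{k+1},\dots,Y_{k+m+1}\}$. At least $m-1$ of them are therefore among $Y_{k+1},\dots,Y_{k+m}$. Since $J$ is uniform and payoffs lie in $[-1,1]$, the deviation earns at least
\[
E[U\mathbf 1_{Y_i'>Y_J}]-2/m .
\]
Let $T$ be the number of players with $Y_i'<Y_J$. Summing the equilibrium conditions gives
\begin{equation}\label{eq:bid}
E[U(J-T)]\le 2n/m .
\end{equation}

Let $H(y)=\frac1n\sum_i\psi(s_i,y)$ for $y\in[0,1]$, let $\pi^-=(\pi-\frac1G)^+$, and let
\[
\tilde H=(1-\xi)H(\pi^-)+\xi H(\pi).
\]
Condition on the state, the signals, the equilibrium pairs and $J$. If $0<\pi<1$, the expectation of $T$ equals $k(1-\tilde H)$. If $\pi=0$, it is at most this and $U\ge0$. If $\pi=1$, it is at least this and $U\le0$. Hence $E[UT]\le kE[U(1-\tilde H)]$. Since $0\le J-k\le m$, \eqref{eq:bid} yields
\begin{equation}\label{eq:bid2}
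E[U\tilde H]\le\frac mk+\frac{2n}{mk}=O(n^{-1/4}).
\end{equation}

\paragraph{Sampling error.} Let $\Psi(\omega,y)=P_\omega\psi(\cdot,y)$, which is jointly continuous. Given $\omega$, both $H$ and $\Psi(\omega,\cdot)$ are non-increasing. Choose $N+1$ points, including $0$ and $1$, such that $\Psi(\omega,\cdot)$ drops by at most $2/N$ between neighbors. At each point $H$ has conditional mean $\Psi$ and variance at most $1/n$. Therefore
\[
E\sup_y|H(y)-\Psi(\omega,y)|\le\sqrt{(N+1)/n}+2/N,
\]
which is $O(n^{-1/3})$ for $N=\lceil n^{1/3}\rceil$. So \eqref{eq:bid2} gives $E[U\tilde\Psi]\le O(n^{-1/4})$, where $\tilde\Psi=(1-\xi)\Psi(\omega,\pi^-)+\xi\Psi(\omega,\pi)$.

\paragraph{Conclusion.} By the sign condition, $U\tilde\Psi\ge0$ unless $\pi^-<v<\pi$, in which case $|U|\le1/G$. Thus $U\tilde\Psi\ge-1/G$ always.

Fix $\alpha>0$. By compactness there is $\gamma_\alpha>0$ such that $|\Psi(\omega,y)|\ge\gamma_\alpha$ whenever $|v(\omega)-y|\ge\alpha$. Note that $\varphi\ge\eps/2$. If $1/G\le\alpha$ and $|v-\pi|\ge2\alpha$, it follows that $U\tilde\Psi\ge\eps\alpha\gamma_\alpha$. Hence
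\[
\Pr(|v-\pi|\ge2\alpha)\le\frac{O(n^{-1/4})}{\eps\alpha\gamma_\alpha}\longrightarrow0,
\]
uniformly over priors and equilibria. So $E|v-\pi|\to0$ uniformly. Parts (a) and (c) of Lemma~\ref{lem:account} give the other claims, since $E(\pi-c)^+\ge W-E|v-\pi|$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $H$ be the result of the jury. The number $H(z)$ is a convex combination of $H(\pi)$ and $H(\pi+\frac1G)$. Consider the event, of probability at least $1-\beta$, on which the jury is right. If $v\notin[\pi,\pi+\frac1G]$, then $UH(z)\ge\gamma|U|$. Otherwise $|U|\le1/G$, and so $UH(z)\ge\gamma|U|-2/G$. Off this event, $UH(z)\ge\gamma|U|-2$. Thus
\[
E[UH(z)]\ge\gamma E|U|-\frac2G-2\beta .
\]
The assumption on $k$ says that $9\rho\le\gamma/2$. Combining this with \eqref{eq:key},
\[
E|U|\le\frac4\gamma\Big(\frac{n+1}G+\beta\Big)\le\frac8\gamma\Big(\frac nG+\beta\Big).
\]
Since $\varphi\ge\eps/2$, we get $E|v-\pi|\le\eta$. Parts (a) and (c) of Lemma~\ref{lem:account} give the other two bounds. \qed

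\subsection{Proof of Corollary~\ref{cor:rates}}

Let $v_1<\dots<v_r$ be the possible values. For $j<r$, we claim that the convex hulls of $\{P_\omega:v(\omega)\le v_j\}$ and $\{P_\omega:v(\omega)>v_j\}$ are disjoint. Otherwise there are weights $\alpha_\omega\ge0$, summing to one on each side, that give the same mixture. Pick $y\in(v_j,v_{j+1})$ and let $\mu(\omega)$ be proportional to $\alpha_\omega/|v(\omega)-y|$. Then $\sum_\omega\mu(\omega)(v(\omega)-y)P_\omega=0$. So $\mu$ is flat and $v$ is not constant under it, a contradiction.

By strict separation, after subtracting constants and rescaling, there are $\gamma\in(0,\frac12]$ and functions $\psi_j:S\to[-1,1]$ such that
\[
P_\omega\psi_j\ge2\gamma\ \text{ if }v(\omega)>v_j,\qquad P_\omega\psi_j\le-2\gamma\ \text{ if }v(\omega)\le v_j .
\]
In the binary model, $\psi_1(s)=2s-1$ gives $\gamma=p-\frac12$.

Define a poll that uses $\psi_j(s_i)$ at menu prices in $[v_j,v_{j+1})$, the constant $1$ below $v_1$, and the constant $-1$ from $v_r$ on. By Hoeffding's inequality, an average of $n$ independent variables in $[-1,1]$ deviates from its mean by more than $\gamma$ in a given direction with probability at most $e^{-n\gamma^2/2}$. The poll is therefore a $(\gamma,re^{-n\gamma^2/2})$-jury for every prior and every menu.

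For large $n$, both choices of parameters are admissible and satisfy $k\ge3888\ln G/\gamma^2$, so Theorem~\ref{thm:finite} applies. In (a), $\eps+\eta=O(ne^{-\gamma^2n/16000})$. In (b), $\eps+\eta=O(1/n)$ and $2k/n\le(2\ln^2n+2)/n$. The implied constants depend only on the environment, so both claims hold for all large $n$. \qed

\end{document}
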